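\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathrm F}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\bm e}
\newcommand{\bP}{\bm P}
\allowdisplaybreaks[1]

\title{Pointwise stability of randomized progressive iterative approximation\\
for B-spline curve and surface fittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized progressive iterative approximation (RPIA) selects control points with probabilities proportional to the squared column norms of the collocation matrix. On unevenly distributed data this can be much slower than uniform selection. We show that in return it keeps the intermediate curves and surfaces from overshooting. Assume that the collocation matrix is well conditioned once its columns are normalized. Then, at each parameter, the largest error over the whole run is bounded in mean square by a constant times the largest initial control point error. The constant depends only on the degree and on that conditioning. It does not depend on the number of control points, the variation of the column norms or the block partition. For single-point updates with probabilities proportional to the power $\alpha$ of the squared column norms, the corresponding bound for the $p$th moment, $p\ge2$, holds on this class of problems if and only if $\alpha\ge p/2$. The rule of RPIA is thus exactly critical for the mean square. The proof gives exponential off-diagonal decay of the random iteration matrix, uniformly in time, for arbitrary selection probabilities. For a collocation matrix of any rank without zero columns, we also show that the limiting iteration matrix of single-point RPIA has exactly twice the second moment of its deterministic counterpart.
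\end{abstract}

\section{Introduction}

Progressive iterative approximation fits a spline to data by moving its control points along difference vectors. Much of its appeal is that every iterate is a curve or surface which can be displayed, edited or accepted; see the survey \cite{LMD}. The least-squares version (LSPIA) of Deng and Lin \cite{DL} moves all control points at once. Wu and Liu \cite{WL} introduced a randomized version (RPIA), which moves one block of control points at a time. They proved that the expected control points converge to the least-squares solution when the collocation matrix has full column rank. Cen, Zhang and Zhong \cite{CZZ} extended this to regularized fitting.

Let $A$ be the collocation matrix, with $N$ columns. Put $G=A^TA$, $d_i=G_{ii}$ and $D=\diag(d_i)$. RPIA selects control point $i$ with probability proportional to $d_i$, as in the methods of Strohmer and Vershynin \cite{SV} and of Leventhal and Lewis \cite{LL}. The merit of this rule has been questioned \cite{CHJ}, and B-splines seem to provide a case against it. In many fitting problems the normalized matrix $D^{-1/2}GD^{-1/2}$ has its eigenvalues bounded below by a fixed $\lambda>0$, while the $d_i$ vary enormously. This happens when the data density varies, or when the support of a B-spline barely reaches the data. Uniform selection then reduces the expected squared error at the data sites by the factor $1-\lambda/N$ per step. The rule of RPIA may leave some control points untouched for an arbitrarily long time.

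A small error at the data sites, however, says little about the shape of a curve. We therefore ask the following question.
\begin{quote}
\emph{How far can the intermediate curves and surfaces of RPIA stray from the least-squares fit, and what part do the selection probabilities play in this?}
\end{quote}

The estimates known to us do not answer it. The linear rate of \cite{LL} is stated in the norm defined by $G$. It allows the error of control point $i$ to grow by a factor of order $(\tr G/d_i)^{1/2}$. For some $i$ this factor is at least $\sqrt N$, and it is unbounded even for fixed $N$. Derezi\'nski and Dong \cite{DD1,DD2} recently obtained the optimal condition-free rate for the last iterate, which concerns the Euclidean norm of the residual. Frommer and Szyld \cite{FS} obtained weighted $\ell_1$ bounds under generalized diagonal dominance. For cubic B-splines this property fails already on a long uniform mesh with dense uniform data, where a row of $G$ is nearly proportional to $(1,120,1191,2416,1191,120,1)$. The decay theorems for inverses of band matrices \cite{Demko,DMS} and Shadrin's theorem \cite{Shadrin} are of a pointwise nature, but they concern the limit and not the random iterates.

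This work makes three contributions. The first two assume the lower bound $\lambda$ above, and their upper bounds depend only on $\lambda$, the degree and the order of the moment.
\begin{enumerate}[(1)]
\item {\sf Stability and locality.} For single-point updates with arbitrary probabilities $w_i>0$, let $\Phi^{(k)}$ be the random matrix that maps the initial error to the $k$th error. We prove, for $p\ge2$, that
\[
\E\sup_{k\ge0}|\Phi^{(k)}_{ij}|^p\le C_p\,e^{-\gamma|i-j|}\Big(\frac{d_j}{d_i}\Big)^{p/2}\min\Big\{1,\frac{w_i}{w_j}\Big\}.
\]
For $p=2$ and $w_i\propto d_i$ the two ratios cancel whenever $d_j>d_i$. It follows that RPIA, with any block partition, is pointwise stable in mean square. Moreover, each control point converges at a speed governed by the selection probabilities near it.
\item {\sf The critical selection rule.} Within the family $w_i\propto d_i^\alpha$ of Nesterov \cite{Nesterov}, pointwise stability in the $p$th moment, $p\ge2$, holds if and only if $\alpha\ge p/2$. For $\alpha\ge1$ the worst overshoot along the whole curve has order $N^{1/(2\alpha)}$. Under uniform selection even the mean curve can overshoot by a factor exponential in $N$. The lower bounds use cubic curves with uniform knots.
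\item {\sf The rank-deficient case.} LSPIA converges also for singular systems \cite{LCZ}, whereas randomized coordinate descent need not reach the solution of least norm \cite{MNR}. We quantify the difference. If $A$ has no zero column and $\Pi$ is the orthogonal projector onto its kernel, then single-point RPIA satisfies $\E\Phi^{(\infty)}=\Pi$ and $\E[\Phi^{(\infty)}\Phi^{(\infty)T}]=2\Pi$.
\end{enumerate}

The proofs follow the energy of an error placed at one control point. We show that this energy is dissipated according to a reversible random walk, which stops with probability $1/2$ after each step and whose steps have exponential tails whatever the $w_i$ are. Several ingredients are borrowed. Second-moment recursions for such iterations appear in \cite{AWL,DD1}, and renewal equations for stochastic gradient methods appear in \cite{PLPP}. The exponential weights in Lemma~\ref{lem:res} are those of Combes and Thomas \cite{CT}. The passage from summability to exponential decay in Theorem~\ref{thm:local} is a local form of Datko's argument \cite{Datko}.

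Section~\ref{sec:method} recalls RPIA and reduces it to single-point updates. Section~\ref{sec:diss} studies the dissipation of energy, and Section~\ref{sec:stab} derives the stability theorems. Section~\ref{sec:ex} gives the examples that show sharpness, and Section~\ref{sec:con} concludes.

\section{The RPIA method}\label{sec:method}

\subsection{The case of curves}
Let $\mu_i$, $i\in V=\{0,\dots,n\}$, be the B-splines of degree $r\ge1$ on an arbitrary knot vector, and let $\Omega$ be the interval on which they sum to one. Data points $\bm Q_h$ are given at parameters $x_h\in\Omega$, and $A=[\mu_i(x_h)]$. Throughout the paper \emph{no column of $A$ is zero}, so that $d_i=\sum_h\mu_i(x_h)^2>0$. Write $d(I)=\sum_{i\in I}d_i$, and let $\delta_i$ be the $i$th unit vector.

Fix a partition $\mathcal I$ of $V$. At step $k$, RPIA draws a block $I_k\in\mathcal I$ with probability $d(I_k)/d(V)$, independently of the past, and sets
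\begin{equation}\label{eq:rpia}
\bP^{(k+1)}=\bP^{(k)}+\frac1{d(I_k)}\sum_{i\in I_k}\delta_i\delta_i^TA^T\big(\bm Q-A\bP^{(k)}\big).
\end{equation}
The rows $\bP_i^{(k)}$ are the control points of the $k$th curve $\F^{(k)}(x)=\sum_i\mu_i(x)\bP^{(k)}_i$.

\subsection{The case of surfaces}
For a tensor-product surface of degree at most $r$ in each direction, $V$ is a rectangle in $\mathbb Z^2$ and $x$ is a pair of parameters. Each $\mu_i$ is a product of two B-splines, and $A$ is the Kronecker product of two collocation matrices. The surface algorithm of \cite{WL} draws one block in each direction independently, and divides the adjusting vectors by the product of the two squared Frobenius norms. Since $d_i$ factors over the two directions, this is \eqref{eq:rpia} for a partition into rectangles.

We can therefore treat curves and surfaces together. Let $N$ be the size of $V$, and let $|i-j|$ denote the maximum-norm distance on $V$. Then $G_{ij}=0$ for $|i-j|>r$, so a row of $G$ has at most $b=(2r+1)^2$ nonzero entries.

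Let $\bP^*$ be a least-squares solution, with curve or surface $\F^*$. Put $\be^{(k)}=\bP^{(k)}-\bP^*$ and $\|\be\|_\infty=\max_i|\be_i|$, where $|\be_i|$ is the Euclidean length. Then
\begin{equation}\label{eq:hull}
|\F^{(k)}(x)-\F^*(x)|\le\sum_i\mu_i(x)|\be_i^{(k)}|\le\|\be^{(k)}\|_\infty ,
\end{equation}
and \eqref{eq:rpia} reads
\[
\be^{(k)}=\Phi_{\mathcal I}^{(k)}\be^{(0)},\qquad
\Phi_{\mathcal I}^{(k)}=T_{I_{k-1}}\cdots T_{I_0},\qquad
T_I=\Id-\frac1{d(I)}\sum_{i\in I}\delta_i\delta_i^TG .
\]

\subsection{Single-point updates}
Let $w=(w_i)_{i\in V}$ be any positive probability vector. The \emph{single-point iteration} draws independent indices $i_0,i_1,\dots$ with law $w$, and has the iteration matrix
\[
\Phi^{(k)}=T_{\{i_{k-1}\}}\cdots T_{\{i_0\}} .
\]
For $w_i=d_i/d(V)$ it is RPIA with blocks of size one, which we call \emph{single-point RPIA}. All other partitions are averages of this one.

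\begin{lemma}\label{lem:block}
Let $w_i=d_i/d(V)$, and let $I_k$ be the block of $\mathcal I$ that contains $i_k$. Then $(I_k)$ has the law prescribed by RPIA, and
\[
\Phi_{\mathcal I}^{(k)}=\E\big[\Phi^{(k)}\mid I_0,I_1,\dots\big]\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
Given all the blocks, the indices $i_k$ are independent, and $i_k=i\in I_k$ with probability $d_i/d(I_k)$. Hence the conditional mean of $T_{\{i_k\}}$ is $T_{I_k}$, and the conditional mean of the product is the product of the conditional means.
\end{proof}

By Jensen's inequality, a bound on $\E\sup_{l\ge k}|\be_i^{(l)}|^2$ for single-point RPIA therefore holds for every partition.

Except where the contrary is stated, our estimates use the assumption
\begin{equation}\label{eq:A}
H:=D^{-1/2}GD^{-1/2}\succeq\lambda\,\Id\qquad\text{for a given }\lambda\in(0,1].\tag{A}
\end{equation}
It implies that $A$ has full column rank, and it places no bound on the ratios $d_i/d_j$. The letters $C,c,\gamma$ denote positive constants that depend only on $r$ and $\lambda$ and may change from line to line. The constant $C_p$ may also depend on $p$.

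\begin{remark}\label{rem:A}
Suppose that each knot span $J$ of a curve is divided into $m_J\ge r+1$ equal parts, whose midpoints are the data parameters. For polynomials $f$ of degree $r$, the sum $\sum_{x_h\in J}f(x_h)^2$ is then comparable to $m_J|J|^{-1}\int_Jf^2$, with constants depending only on $r$. Assumption \eqref{eq:A} follows in two situations.
\begin{enumerate}[(1)]
\item The knots are uniform and the numbers $m_J$ are arbitrary. The B-splines that are nonzero on a span form the same polynomial basis on every span. Hence \eqref{eq:A} holds for the contribution of each span to $G$, with $\lambda=\lambda(r)$, and these inequalities can be added.
\item The knots are clamped but otherwise arbitrary, and the densities $m_J/|J|$ agree up to a fixed factor. Then \eqref{eq:A} follows from de Boor's inequality \cite{deBoor}, which states that $\int(\sum_ia_i\mu_i)^2\ge\kappa_r\sum_ia_i^2|\operatorname{supp}\mu_i|$ with $\kappa_r>0$ depending only on $r$.
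\end{enumerate}
For a surface, one may take for $\lambda$ the product of the values in the two directions.
\end{remark}

\section{The dissipation of energy}\label{sec:diss}

In this section $w$ is arbitrary and $W=\diag(w_i)$. We pass to normalized coordinates by setting
\[
S_i=\Id-\delta_i\delta_i^TH,\qquad
\Psi^{(k)}=S_{i_{k-1}}\cdots S_{i_0}=D^{1/2}\Phi^{(k)}D^{-1/2}.
\]
Note that $H_{ii}=1$ and $|H_{ij}|\le1$. For $y,z\in\mathbb R^V$ we have
\begin{equation}\label{eq:energy}
(S_iy)^TH(S_iz)=y^THz-(Hy)_i(Hz)_i .
\end{equation}
Thus an update at $i$ removes $(Hy)_i^2$ from the \emph{energy} $y^THy$. Let $\lambda_+$ be the least positive eigenvalue of $H$. Since $\sum_iw_i(Hy)_i^2\ge\lambda_+(\min_iw_i)\,y^THy$, the expected energy decays geometrically, whatever the rank of $H$. We may therefore define positive semidefinite bilinear forms
\[
u_h(y,z)=w_h\sum_{k\ge0}\E\big[(H\Psi^{(k)}y)_h(H\Psi^{(k)}z)_h\big],\qquad u_h(y)=u_h(y,y).
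\]
Summing \eqref{eq:energy} over the steps gives
\begin{equation}\label{eq:total}
\sum_hu_h(y,z)=y^THz .
\end{equation}
The \emph{dissipation matrix} $U$ has the entries $U_{hj}=u_h(\delta_j)$. This is the expected energy removed at $h$ when one unit of energy is placed at $j$.

\begin{lemma}\label{lem:rev}
For $A$ of any rank, $\sum_hU_{hj}=1$ and $w_jU_{hj}=w_hU_{jh}$.
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:total} with $y=z=\delta_j$. Since $S_i^TH=HS_i$, we have $(H\Psi^{(k)})^T=HS_{i_0}\cdots S_{i_{k-1}}$. Reversing the order of the indices does not change their law, so this matrix has the same law as $H\Psi^{(k)}$. Hence $U_{hj}/w_h=\sum_k\E[(H\Psi^{(k)})_{hj}^2]$ is symmetric in $h$ and $j$.
\end{proof}

The next lemma is where the selection probabilities will disappear from the constants. They will enter only through an imaginary diagonal matrix, and the lemma allows that matrix to be arbitrary.

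\begin{lemma}\label{lem:res}
Assume \eqref{eq:A}, and define $\gamma_0>0$ by $b(e^{\gamma_0r}-1)=\lambda/2$. For any real numbers $\theta_h$, the matrix $Z=H+\ii\diag(\theta_h)$ is invertible and
\[
|(Z^{-1})_{hj}|\le\frac{C\,e^{-\gamma_0|h-j|}}{(1+\theta_h^2)^{1/2}} .
\]
In particular, $|(H^{-1})_{hj}|\le Ce^{-\gamma_0|h-j|}$.
\end{lemma}
\begin{proof}
Fix $j$ and let $R=\diag(e^{\gamma_0|l-j|})_{l\in V}$. The matrix $RZR^{-1}-Z$ has zero diagonal. It has at most $b$ nonzero entries in each row and column, each of modulus at most $e^{\gamma_0r}-1$. Its spectral norm is thus at most $\lambda/2$, and
\[
\operatorname{Re}\,v^*RZR^{-1}v\ge\tfrac\lambda2\|v\|_2^2\qquad\text{for all }v\in\mathbb C^V.
\]
So $Z$ is invertible and $\|RZ^{-1}R^{-1}\|_2\le2/\lambda$. The $(l,j)$ entry gives $|(Z^{-1})_{lj}|\le(2/\lambda)e^{-\gamma_0|l-j|}$. Now insert this bound into the $(h,j)$ entry of $ZZ^{-1}=\Id$, which reads
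\[
(1+\ii\theta_h)(Z^{-1})_{hj}=\delta_{hj}-\sum_{0<|l-h|\le r}H_{hl}(Z^{-1})_{lj}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:U}
Assume \eqref{eq:A}. There is $\eta>0$, depending only on $r$ and $\lambda$, such that for every $w$,
\[
U_{hj}\le3e^{-\eta|h-j|}\min\{1,w_h/w_j\}.
\]
\end{proposition}
\begin{proof}
The matrix $WH$ is similar to $W^{1/2}HW^{1/2}$, so its eigenvalues are positive. Define
\[
K_{hj}=w_h\int_0^\infty\big(He^{-tWH}\big)_{hj}^2\,dt .
\]

We first express $U$ through $K$. Let $y^{(k)}=\Psi^{(k)}\delta_j$ and $X=\sum_k\E[y^{(k)}y^{(k)T}]$. For any $y$,
\[
\sum_lw_l(S_ly)(S_ly)^T=yy^T-WHyy^T-yy^THW+\sum_lw_l(Hy)_l^2\,\delta_l\delta_l^T .
\]
Take $y=y^{(k)}$, take expectations and sum over $k$. This yields the Lyapunov equation
\[
WHX+XHW=Y,\qquad Y=\sum_l(\delta_{lj}+U_{lj})\,\delta_l\delta_l^T ,
\]
whose unique solution is $X=\int_0^\infty e^{-tWH}Ye^{-tHW}dt$. Since $U_{hj}=w_h(HXH)_{hh}$, we obtain
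\begin{equation}\label{eq:renewal}
U=K+KU .
\end{equation}

Next, $z(t)=e^{-tWH}\delta_j$ satisfies $\frac d{dt}z^THz=-2\sum_hw_h(Hz)_h^2$. Integration over $t\ge0$ gives
\begin{equation}\label{eq:half}
\sum_hK_{hj}=\tfrac12 .
\end{equation}

To bound the entries of $K$, we use the Fourier transform
\[
\int_0^\infty e^{-\ii\xi t}He^{-tWH}dt=(\ii\xi\,\Id+HW)^{-1}H=W^{-1}\big(H+\ii\xi W^{-1}\big)^{-1}H .
\]
Apply Lemma~\ref{lem:res} with $\theta_h=\xi/w_h$. As $H$ is banded, the $(h,j)$ entry of the transform has modulus at most $Ce^{-\gamma_0|h-j|}(w_h^2+\xi^2)^{-1/2}$. By Plancherel's theorem,
\begin{equation}\label{eq:Kdecay}
K_{hj}\le Ce^{-2\gamma_0|h-j|}\int_{-\infty}^\infty\frac{w_h\,d\xi}{w_h^2+\xi^2}\le Ce^{-2\gamma_0|h-j|}.
\end{equation}

Finally, let $\|B\|_\eta=\max_j\sum_h|B_{hj}|e^{\eta|h-j|}$. This norm is submultiplicative by the triangle inequality on $V$. For $0<\eta\le\gamma_0$ and $t\ge0$, convexity gives $e^{\eta t}-1\le(\eta/\gamma_0)e^{\gamma_0t}$. So \eqref{eq:half} and \eqref{eq:Kdecay} imply $\|K\|_\eta\le\frac12+C\eta$. Choose $\eta$ such that this is at most $\frac34$. Then \eqref{eq:renewal} gives $\|U\|_\eta\le\frac34+\frac34\|U\|_\eta$, that is, $\|U\|_\eta\le3$. Hence $U_{hj}\le3e^{-\eta|h-j|}$. The other bound follows from $U_{hj}=(w_h/w_j)U_{jh}$.
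\end{proof}

\begin{remark}
By \eqref{eq:renewal} and \eqref{eq:half}, $U=\sum_{m\ge1}2^{-m}(2K)^m$, and the columns of $2K$ are probability vectors. This is the random walk mentioned in the introduction.
\end{remark}

\section{Stability analyses of RPIA}\label{sec:stab}

We use repeatedly that $\sum_he^{-a|i-h|-a|h-j|}\le C_ae^{-a|i-j|/2}$ for $a>0$ and $V\subset\mathbb Z$ or $\mathbb Z^2$.

\subsection{The case of arbitrary probabilities}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. For every positive probability vector $w$, every $p\ge2$ and all $i,j\in V$, the single-point iteration satisfies
\begin{align}
\E\sup_{k\ge0}|\Phi^{(k)}_{ij}|^p&\le C_p\,e^{-\gamma|i-j|}\Big(\frac{d_j}{d_i}\Big)^{p/2}\min\Big\{1,\frac{w_i}{w_j}\Big\},\label{eq:main}\\
\sum_{k\ge0}\E|\Phi^{(k)}_{ij}|^2&\le C\,e^{-\gamma|i-j|}\,\frac{d_j}{d_i\,w_j}.\label{eq:occ}
\end{align}
\end{theorem}
\begin{proof}
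Fix $j$, and put $y^{(k)}=\Psi^{(k)}\delta_j$ and $y_i^*=\sup_k|y_i^{(k)}|$. Then $\Phi_{ij}^{(k)}=(d_j/d_i)^{1/2}y_i^{(k)}$. By \eqref{eq:energy} the energy never exceeds its initial value $1$, so
\begin{equation}\label{eq:path}
y_i^*\le\lambda^{-1/2}\qquad\text{on every run.}
\end{equation}

We begin with \eqref{eq:occ}. Proposition~\ref{prop:U} gives
\[
\sum_k\E\big[(Hy^{(k)})_h^2\big]=U_{hj}/w_h\le3e^{-\eta|h-j|}/w_j .
\]
Write $y_i^{(k)}=\sum_h(H^{-1})_{ih}(Hy^{(k)})_h$. Minkowski's inequality and Lemma~\ref{lem:res} yield
\begin{equation}\label{eq:occy}
\sum_k\E|y_i^{(k)}|^2\le\frac C{w_j}\Big(\sum_he^{-\gamma_0|i-h|-\eta|h-j|/2}\Big)^2\le\frac C{w_j}e^{-\gamma|i-j|},
\end{equation}
which is \eqref{eq:occ}.

We now bound $\E|y_i^*|^2$ in two ways. The coordinate $y_i$ changes only when $i_k=i$, and it then takes the value $-\sum_{l\ne i}H_{il}y_l^{(k)}$. Therefore
\[
|y_i^*|^2\le\delta_{ij}+b\sum_k\mathbf 1_{\{i_k=i\}}\sum_{|l-i|\le r}|y_l^{(k)}|^2 .
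\]
Since $i_k$ is independent of $y^{(k)}$, inequality \eqref{eq:occy} gives
\begin{equation}\label{eq:first}
\E|y_i^*|^2\le Ce^{-\gamma|i-j|}\,w_i/w_j .
\end{equation}

For the second bound, let $z=H^{-1}\delta_i$. As $u_h^{1/2}$ is a seminorm, Lemma~\ref{lem:res} and Proposition~\ref{prop:U} show that
\[
u_h(z)^{1/2}\le\sum_l|z_l|\,U_{hl}^{1/2}\le Ce^{-\gamma|h-i|}.
\]
By \eqref{eq:total} and the Cauchy--Schwarz inequality, every $y\in\mathbb R^V$ satisfies
\begin{equation}\label{eq:obs}
|y_i|=|y^THz|\le\sum_hu_h(y)^{1/2}u_h(z)^{1/2}\le C\sum_he^{-\gamma|h-i|}u_h(y)^{1/2}.
\end{equation}
Conditioning on the first step gives $u_h(y)=w_h(Hy)_h^2+\sum_lw_lu_h(S_ly)$. Thus $u_h(y^{(k)})$ is a nonnegative supermartingale with initial value $U_{hj}$. Its maximal inequality gives
\[
\E\sup_ku_h(y^{(k)})^{1/2}\le\int_0^\infty\min\{1,U_{hj}/t^2\}\,dt=2U_{hj}^{1/2}.
\]
With \eqref{eq:obs} and Proposition~\ref{prop:U}, this implies $\E y_i^*\le Ce^{-\gamma|i-j|}$. By \eqref{eq:path},
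\begin{equation}\label{eq:second}
\E|y_i^*|^2\le Ce^{-\gamma|i-j|}.
\end{equation}

Finally, \eqref{eq:path} gives $\E|y_i^*|^p\le\lambda^{1-p/2}\E|y_i^*|^2$. Combining this with \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The proof uses only that $G$ is banded and satisfies \eqref{eq:A}. So Theorem~\ref{thm:main} holds for the randomized Gauss--Seidel method on any such symmetric matrix. It is a counterpart, for the random iterates, of the decay theorem for the inverse \cite{Demko,DMS}.
\end{remark}

\subsection{The case of curves and surfaces}

\begin{theorem}\label{thm:stab}
Assume \eqref{eq:A}, and consider either of the following iterations.
\begin{enumerate}[(a)]
\item RPIA with an arbitrary partition. In this case put $p=2$ and $M=1$.
\item The single-point iteration, where for some $p\ge2$ and $M\ge1$,
\begin{equation}\label{eq:rule}
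w_i/d_i^{p/2}\le M\,w_j/d_j^{p/2}\qquad\text{whenever }d_i\le d_j .
\end{equation}
\end{enumerate}
Then, for every $i\in V$ and $x\in\Omega$,
\begin{align}
\Big(\E\sup_k|\be_i^{(k)}|^p\Big)^{1/p}&\le C_pM^{1/p}\sum_je^{-\gamma|i-j|/p}\,|\be_j^{(0)}|,\label{eq:s1}\\
\Big(\E\sup_k|\F^{(k)}(x)-\F^*(x)|^p\Big)^{1/p}&\le C_pM^{1/p}\,\|\be^{(0)}\|_\infty,\label{eq:s2}\\
\Big(\E\sup_k\sup_{x\in\Omega}|\F^{(k)}(x)-\F^*(x)|^p\Big)^{1/p}&\le C_p(MN)^{1/p}\,\|\be^{(0)}\|_\infty.\label{eq:s3}
\end{align}
The rule $w_i\propto d_i^\alpha$ satisfies \eqref{eq:rule} with $M=1$ if $\alpha\ge p/2$.
\end{theorem}
\begin{proof}
In case (b), the factor $(d_j/d_i)^{p/2}\min\{1,w_i/w_j\}$ in \eqref{eq:main} is at most $1$ if $d_j\le d_i$. Otherwise it is at most $M$, by \eqref{eq:rule}. Since
\[
\sup_k|\be_i^{(k)}|\le\sum_j\sup_k|\Phi_{ij}^{(k)}|\,|\be_j^{(0)}|,
\]
Minkowski's inequality gives \eqref{eq:s1}. The last assertion of the theorem is immediate. With $\alpha=1$ and $p=2$ it covers single-point RPIA, and Lemma~\ref{lem:block} then gives \eqref{eq:s1} in case (a).

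The right side of \eqref{eq:s1} is at most $C_pM^{1/p}\|\be^{(0)}\|_\infty$. The first inequality in \eqref{eq:hull} now gives \eqref{eq:s2}. The second gives \eqref{eq:s3} after the maximum of the $N$ $p$th powers is bounded by their sum.
\end{proof}

A rarely selected control point slows down the global convergence of RPIA. The next theorem shows that its effect on the rest of the curve or surface decays exponentially with the distance.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:A}. For $i\in V$ and $L\ge0$, let $w_{i,L}=\min_{|j-i|\le L}d_j/d(V)$. Then RPIA with an arbitrary partition satisfies, for every $k\ge0$,
\[
\E\sup_{l\ge k}|\be_i^{(l)}|^2\le C\big(e^{-c\,k\,w_{i,L}}+e^{-cL}\big)\|\be^{(0)}\|_\infty^2 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:block} it suffices to treat single-point RPIA, where $w_h=d_h/d(V)$. Inequality \eqref{eq:occ} then gives $w_h\sum_l\E|\Phi^{(l)}_{hj}|^2\le Ce^{-\gamma|h-j|}$. Apply Minkowski's inequality, \eqref{eq:s1} and the Cauchy--Schwarz inequality. For some $\beta=\beta(r,\lambda)>0$ and every initial error we obtain
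\begin{equation}\label{eq:both}
\E\sup_l|\be_h^{(l)}|^2+w_h\sum_l\E|\be_h^{(l)}|^2\le C\sum_je^{-\beta|h-j|}|\be_j^{(0)}|^2 .
\end{equation}

Normalize $\|\be^{(0)}\|_\infty=1$. Put $\phi_h=e^{-\beta|h-i|/2}$ and $f_l=\sum_h\phi_h\E|\be_h^{(l)}|^2$. Then $f_0\le C$ and $\sum_h\phi_he^{-\beta|h-j|}\le C\phi_j$. Applying \eqref{eq:both} to the iteration restarted at time $k$, we find
\begin{equation}\label{eq:restart}
\E\sup_{l\ge k}|\be_i^{(l)}|^2\le Cf_k,\qquad
\sum_{l\ge k}\sum_hw_h\phi_h\E|\be_h^{(l)}|^2\le C_1f_k ,
\end{equation}
with $C_1=C_1(r,\lambda)$. Applying it from time $0$ gives, for all $l$,
\[
\sum_{|h-i|>L}\phi_h\E|\be_h^{(l)}|^2\le Ce^{-\beta L/4}=:\rho .
\]

Let $\tau=\lceil2C_1/w_{i,L}\rceil$. The last two displays show that $w_{i,L}\sum_{l=k+1}^{k+\tau}(f_l-\rho)\le C_1f_k$. So for every $k$ there is $l\in(k,k+\tau]$ with $f_l\le f_k/2+\rho$. By induction there are deterministic times $k_m\le m\tau$ with $f_{k_m}\le2^{-m}f_0+2\rho$. Take $m=\lfloor k/\tau\rfloor$ and use the first inequality in \eqref{eq:restart} at time $k_m\le k$. The claim follows because $\tau\le(2C_1+1)/w_{i,L}$.
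\end{proof}

For single-point RPIA, $kw_{i,L}$ is the least expected number of updates among the control points within distance $L$ of $i$. Relative accuracy $\varepsilon$ in root mean square is thus reached at $i$ once each control point within distance $O(\log(2/\varepsilon))$ has had $O(\log(2/\varepsilon))$ updates on average.

\subsection{The rank-deficient case}

We now drop \eqref{eq:A}. Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\mu(x)=(\mu_i(x))_{i\in V}$. The LSPIA iteration matrix $(\Id-\omega G)^k$ tends to $\Pi$ for every step size $0<\omega<2/\|G\|_2$. So LSPIA converges to the least-squares solution nearest to $\bP^{(0)}$.

\begin{theorem}\label{thm:two}
Let $A$ have any rank and no zero column. For every partition, $\Phi_{\mathcal I}^{(k)}$ converges almost surely and in mean square to a matrix $\Phi_{\mathcal I}^{(\infty)}$ with $A\Phi_{\mathcal I}^{(\infty)}=0$, and
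\[
\E\,\Phi_{\mathcal I}^{(\infty)}=\Pi,\qquad
\E\big[\Phi_{\mathcal I}^{(\infty)}\Phi_{\mathcal I}^{(\infty)T}\big]\preceq2\Pi .
\]
Equality holds for single-point RPIA. If $\bP^*$ is the limit of LSPIA started at $\bP^{(0)}$, then for every $x\in\Omega$,
\[
\E\,\F^{(\infty)}(x)=\F^*(x),\qquad
\E|\F^{(\infty)}(x)-\F^*(x)|^2\le\|\Pi\mu(x)\|_2^2\sum_j|\be_j^{(0)}|^2 .
\]
\end{theorem}
\begin{proof}
Consider single-point RPIA and a vector $a\in\mathbb R^V$. The increment of $\Phi^{(k)}a$ is $-\delta_{i_k}(G\Phi^{(k)}a)_{i_k}/d_{i_k}$. Its mean square decays geometrically, because the expected energy does. So $\Phi^{(k)}$ converges almost surely and in mean square, and $G\Phi^{(\infty)}=0$. In particular $\Phi^{(\infty)}=\Pi\Phi^{(\infty)}$.

The conditional mean of the increment is $-G\Phi^{(k)}a/d(V)$, which $\Pi$ annihilates. Hence $\Pi\Phi^{(k)}a$ is a martingale that starts at $\Pi a$ and tends to $\Phi^{(\infty)}a$. This gives $\E\Phi^{(\infty)}=\Pi$. By orthogonality of the martingale increments,
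\begin{equation}\label{eq:cov}
\operatorname{Cov}(\Phi^{(\infty)}a)=\Pi\diag\big(v_h(a)\big)\Pi,\qquad
v_h(a)=\frac{w_h}{d_h^2}\sum_k\E\big[(G\Phi^{(k)}a)_h^2\big]=\frac{u_h(D^{1/2}a)}{d_h}.
\end{equation}
Each $v_h$ is a positive semidefinite quadratic form. Since $w_i\propto d_i$, Lemma~\ref{lem:rev} shows that its trace is
\[
\sum_jv_h(\delta_j)=\sum_j\frac{d_j}{d_h}U_{hj}=\sum_jU_{jh}=1 .
\]
Summing \eqref{eq:cov} over $a=\delta_j$ therefore gives $\E[\Phi^{(\infty)}\Phi^{(\infty)T}]=\Pi+\Pi$.

The trace identity also gives $v_h(a)\le\|a\|_2^2$. If $\bP^*$ is the limit of LSPIA, each column $a$ of $\be^{(0)}$ satisfies $\Pi a=0$. Then $\mu(x)^T\Phi^{(\infty)}a$ has mean zero and, by \eqref{eq:cov}, variance at most $\|\Pi\mu(x)\|_2^2\|a\|_2^2$. Summing over the columns proves the last inequality.

For a general partition use Lemma~\ref{lem:block}. Conditional expectation preserves means, linear identities and the geometric bound on the increments. It does not increase second moments.
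\end{proof}

\begin{remark}
Suppose that the data are sampled from a spline, and that the initial control points differ from the true ones by uncorrelated centered errors of equal variance, independent of the selected indices. Theorem~\ref{thm:two} says that at every parameter $x$, the limit of single-point RPIA has exactly twice the mean squared error of the limit of LSPIA.
\end{remark}

\section{Examples}\label{sec:ex}

The examples in this section are analyzed exactly. It is enough to look at one coordinate of the curve. We take all data values to be zero, so that $\F^*=0$ and the errors are the control points. In the first two examples $\mu_i$ is the cubic B-spline with knots $i,\dots,i+4$.

\begin{example}\label{ex:fringe}
Let $\Omega=[0,2]$ and $V=\{-3,\dots,1\}$. Place the data at $\frac16,\frac26,\dots,\frac56$ and at $1+\varepsilon$, where $0<\varepsilon\le\frac12$. All initial control points equal $1$. The $L$-fold version repeats these parameters with period $5$ on $\Omega=[0,5L-3]$, and has $N=5L$ control points.
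\end{example}

\begin{theorem}\label{thm:sharp}
The problems of Example~\ref{ex:fringe} satisfy \eqref{eq:A} with an absolute constant $\lambda$. Consider the single-point iteration with $w_i\propto d_i^\alpha$.
\begin{enumerate}[(i)]
\item If $p\ge2$, $\alpha<p/2$ and $L=1$, then $\E|\F^{(1)}(2)-\F^*(2)|^p\to\infty$ as $\varepsilon\to0$.
\item If $\alpha>0$ and $\varepsilon=\frac12L^{-1/(6\alpha)}$, then
\[
\sup_k\sup_{x\in\Omega}|\F^{(k)}(x)-\F^*(x)|\ge7L^{1/(2\alpha)}
\]
with probability at least a positive constant that depends only on $\alpha$.
\end{enumerate}
Consequently, for $p\ge2$, the rule $w_i\propto d_i^\alpha$ satisfies a bound of the form \eqref{eq:s2}, uniformly over the cubic problems with this $\lambda$, if and only if $\alpha\ge p/2$. For $\alpha\ge1$, the order $N^{1/(2\alpha)}$ given by \eqref{eq:s3} with $p=2\alpha$ cannot be improved.
\end{theorem}
\begin{proof}
Let $L=1$. The last column of $A$ has a single nonzero entry, $\mu_1(1+\varepsilon)=\varepsilon^3/6$, so $d_1=\varepsilon^6/36$. The first five rows of the other four columns form a fixed matrix of rank four. Hence $d_{-3},\dots,d_0$ lie between positive absolute constants. The matrix $AD^{-1/2}$ extends continuously to $\varepsilon\in[0,\frac12]$, with the last unit vector as its last column, and it has full column rank throughout. Compactness gives \eqref{eq:A}. For general $L$, the matrix $G$ is block diagonal with $L$ copies of this block.

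For (i), suppose that the first update is at index $1$. The curve equals $1$ before the update, so this control point decreases by $6/\varepsilon^3$. As $\mu_1(2)=1/6$, we get $\F^{(1)}(2)=1-\varepsilon^{-3}$. This event has probability at least $c_\alpha\varepsilon^{6\max\{\alpha,0\}}$, where $c_\alpha>0$ depends only on $\alpha$. Since $6\max\{\alpha,0\}<3p$, claim (i) follows.

For (ii), consider in each of the $L$ diagonal blocks the first index drawn from that block. These $L$ indices are independent. Each is the last index of its block with probability at least $c_\alpha\varepsilon^{6\alpha}=c_\alpha'/L$. With probability at least $1-e^{-c_\alpha'}$ this happens in some block. At that step the computation in (i) applies to that block, and gives a deviation of $\varepsilon^{-3}-1\ge7L^{1/(2\alpha)}$.

The consequences follow by comparison with Theorem~\ref{thm:stab}.
\end{proof}

In Example~\ref{ex:fringe} a single step causes the overshoot. Theorem~\ref{thm:stab} says more than that such steps are rare, because overshoot can also build up from many moderate steps. The next example shows this.

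\begin{example}\label{ex:graded}
Let $n=6\ell+6$ with $\ell\ge1$, $\Omega=[0,n]$ and $N=n+3$. Divide the span $[l,l+1]$ into $m\,5^l$ equal parts, and place the data at their midpoints. The initial control points are $s_i=(-1)^i$. By Remark~\ref{rem:A}, \eqref{eq:A} holds with an absolute constant for $m\ge4$. So \eqref{eq:s2} holds for RPIA with an absolute constant.
\end{example}

\begin{proposition}
In Example~\ref{ex:graded}, use the single-point iteration with $w_i=1/N$, and let $k=\lfloor N\ell/60\rfloor$. For each $\ell$ and all sufficiently large $m$,
\[
\big|\E\,\F^{(k)}(3\ell+3)-\F^*(3\ell+3)\big|\ge\tfrac13e^{\ell/3240-1}-2 .
\]
\end{proposition}
\begin{proof}
We have $\E\be^{(k)}=(\Id-D^{-1}G/N)^ks$. As $m\to\infty$, the contribution of the span $[l,l+1]$ to $G/m$ tends to
\[
\frac{5^l}{5040}\begin{bmatrix}20&129&60&1\\129&1188&933&60\\60&933&1188&129\\1&60&129&20\end{bmatrix}.
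\]
Let $J$ be the limit of $D^{-1}G$. In the displayed matrix each row sum is less than $11$ times the diagonal entry, so $\|J\|_\infty\le11$. The alternating row sums, taken with a plus sign on the diagonal, are proportional to $-50,186,186,-50$. For $0\le i\le n-4$, all four spans of $\mu_i$ lie in $\Omega$, and so
\[
(Js)_i=\frac{-50+186\cdot5+186\cdot25-50\cdot125}{20+1188\cdot5+1188\cdot25+20\cdot125}\,s_i=-\frac{s_i}{53}.
\]
Since $J_{ij}=0$ for $|i-j|>3$, it follows that $((-J)^ts)_i=53^{-t}s_i$ for $0\le t\le\ell$ and $i\in\{3\ell,3\ell+1,3\ell+2\}$. For $t>\ell$ we have
\[
\binom kt\Big(\frac{11}N\Big)^t\le\Big(\frac{11e\ell}{60t}\Big)^t\le2^{-t}.
\]
Comparing the two binomial expansions, we obtain for these three indices
\[
\Big|\big((\Id-J/N)^ks\big)_i-\Big(1+\frac1{53N}\Big)^ks_i\Big|\le2\sum_{t>\ell}2^{-t}\le1 .
\]
At $x=3\ell+3$ the corresponding B-splines have the values $\frac16,\frac23,\frac16$, and all others vanish. So the limit of $|\E\F^{(k)}(x)|$ as $m\to\infty$ is at least $\frac13(1+\frac1{53N})^k-1$. Finally, $(1+\frac1{53N})^k\ge e^{k/(54N)}\ge e^{\ell/3240-1}$.
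\end{proof}

\begin{example}
Full column rank alone does not suffice for \eqref{eq:s2}. Take linear B-splines on the knots $0,\dots,n$, and let $\varphi=(\sqrt n,-1,1,-1,\dots)^T\in\mathbb R^{n+1}$. The spline with coefficients $\varphi$ has one zero inside each span. If the data are placed at these zeros, then $\ker A$ is spanned by $\varphi$. For RPIA started at $\be^{(0)}=\operatorname{sign}\varphi$,
\[
\E\be_0^{(k)}=\big((\Id-G/d(V))^k\be^{(0)}\big)_0\longrightarrow\frac{\sqrt n\,(\sqrt n+n)}{2n}>\frac{\sqrt n}2 .
\]
Fix $k$ with $\E\be_0^{(k)}>\sqrt n/2$, and split each data parameter into two nearby ones. Now $A$ has full column rank. By continuity, $\E\F^{(k)}(0)-\F^*(0)>\sqrt n/2$ if the new parameters are close enough to the old ones.
\end{example}

\section{Concluding remarks}\label{sec:con}

Under assumption \eqref{eq:A}, the selection rule of RPIA has a geometric purpose. Moving control point $i$ in response to an error at a neighbour $j$ can amplify the squared error by a factor of order $d_j/d_i$. The rule makes this event rare by the reciprocal factor. Reversibility extends this balance from one step to the whole run, and no smaller power of the column norms achieves it. We close with two comments.

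\begin{enumerate}[(1)]
\item Outside the power rules, Theorem~\ref{thm:main} leaves room to combine stability with speed. With the constant $\gamma$ of \eqref{eq:main}, put $\tilde d_i=\max_je^{-\gamma|i-j|/2}d_j$ and $w_i\propto d_i/\tilde d_i$. Then
\[
\frac{d_jw_i}{d_iw_j}=\frac{\tilde d_j}{\tilde d_i}\le e^{\gamma|i-j|/2}.
\]
The proof of Theorem~\ref{thm:stab} therefore gives \eqref{eq:s2} for the single-point iteration with $p=2$. Moreover $w_i\ge d_i/(N\tilde d_i)$, so a control point is slowed down only by heavy columns near it. This rule is uniform selection when the $d_i$ vary slowly enough.
\item We have not determined the stable rules for moments of order $p<2$, and we have not optimized the constants. Theorem~\ref{thm:two} controls the limit for matrices of any rank, but it gives no spatial decay. It would be interesting to know which patterns of missing data allow an analogue of Theorem~\ref{thm:main}.
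\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AWL} A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, Proc. IEEE GlobalSIP (2014).
\bibitem{deBoor} C. de Boor, The quasi-interpolant as a tool in elementary polynomial spline theory, in: Approximation Theory, Academic Press (1973), 269--276.
\bibitem{CZZ} D. Cen, W. Zhang and J. Zhong, A randomized progressive iterative regularization method for data fitting problems, arXiv:2506.03526 (2025).
\bibitem{CHJ} Y. Censor, G. T. Herman and M. Jiang, A note on the behavior of the randomized Kaczmarz algorithm of Strohmer and Vershynin, J. Fourier Anal. Appl. 15 (2009), 431--436.
\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973), 251--270.
\bibitem{Datko} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, J. Math. Anal. Appl. 32 (1970), 610--616.
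\bibitem{Demko} S. Demko, Inverses of band matrices and local convergence of spline projections, SIAM J. Numer. Anal. 14 (1977), 616--619.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984), 491--499.
\bibitem{DL} C. Deng and H. Lin, Progressive and iterative approximation for least squares B-spline curve and surface fitting, Comput.-Aided Des. 47 (2014), 32--44.
\bibitem{DD1} M. Derezi\'nski and X. Dong, Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size, arXiv:2604.09909 (2026).
\bibitem{DD2} M. Derezi\'nski and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593 (2026).
\bibitem{FS} A. Frommer and D. B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757 (2022).
\bibitem{LL} D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010), 641--654.
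\bibitem{LCZ} H. Lin, Q. Cao and X. Zhang, The convergence of least-squares progressive iterative approximation for singular least-squares fitting system, J. Syst. Sci. Complex. 31 (2018), 1618--1632.
\bibitem{LMD} H. Lin, T. Maekawa and C. Deng, Survey on geometric iterative methods and their applications, Comput.-Aided Des. 95 (2018), 40--51.
\bibitem{MNR} A. Ma, D. Needell and A. Ramdas, Convergence properties of the randomized extended Gauss--Seidel and Kaczmarz methods, SIAM J. Matrix Anal. Appl. 36 (2015), 1590--1604.
\bibitem{Nesterov} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012), 341--362.
\bibitem{PLPP} C. Paquette, K. Lee, F. Pedregosa and E. Paquette, SGD in the large: average-case analysis, asymptotics, and stepsize criticality, Proc. COLT (2021).
\bibitem{Shadrin} A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math. 187 (2001), 59--137.
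\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
\bibitem{WL} N.-C. Wu and C. Liu, Randomized progressive iterative approximation for B-spline curve and surface fittings, arXiv:2212.06398 (2022).
\end{thebibliography}

\end{document}
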